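# How Long a Boolean Network Can Hide Its State from Noisy Time Series Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Boolean dynamic Bayesian networks (DBNs) are fitted to expression data that contain measurement errors. This paper asks how many noisy time slices must be observed before the next slice of a deterministic network can be forecast exactly. If each of $n$ variables is misread independently with probability $\eta$, the worst-case answer is $(1+o(1))\ln^2 n/(2D)$, where $D=(1-2\eta)\ln\frac{1-\eta}{\eta}$. The same length is the threshold for PAC-learning arbitrary classes of networks. With at most $k$ parents per variable, the answer has order $\ln^2 n$ if $D<\ln k$ and smaller order if $D>\ln k$.

**Keywords:** dynamic Bayesian networks, measurement noise, state estimation, PAC-learnability, time series data

## 1 Introduction

A time series microarray experiment follows a gene regulatory network through several time steps after a stimulus. Page and Ong (2004) studied how to divide a budget among such experiments, and concluded that each series should have only two slices. Their argument against long series uses a binary counter, which conceals one of its *update rules* for exponentially many steps although its state is measured perfectly.

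Real measurements are imperfect, so the counter suggests a complementary question. Suppose the rules are known and every measurement is wrong with some fixed probability. For how long can a network conceal its *state*? This bears directly on experimental design, because no number of other series can tell us the state of the sample in front of us.

A network that never changes gives itself away in $\Theta(\ln n)$ slices, by majority vote. For a general network, maximum likelihood and a union bound over the $2^n$ starting points give $O(n)$ slices. We know of no better general bound in the literature. We show that the true order is $\ln^2 n$ and find the constant.

Braga-Neto (2011) derived the optimal filter for noisily observed Boolean networks. Travers and Crutchfield (2011) proved that uncertainty about the state of a unifilar finite-state source vanishes exponentially, with constants that depend on the source. Our bounds are uniform over networks with $2^n$ states. Lalley and Nobel (2006) studied when a deterministic series with real-valued states can be denoised consistently, and Tu et al. (2022) compared many and few trajectories for linear models. Leakage-resilient circuits can keep a secret under continued noisy observation by drawing fresh randomness (Faust et al., 2010), which a deterministic network cannot do. The comparison of a divergence with $\ln k$ is familiar from detecting a path in a tree (Arias-Castro et al., 2008). Here it turns out to govern all $k$-parent networks. We draw three lessons.

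First, about $\ln^2 n/(2D)$ slices always suffice to remove measurement noise completely, whatever the rules and the period of the network. Some networks need that many.

Second, limiting the number of parents to $k$ lowers this order only if the measurements are good enough. The threshold is $D=\ln k$, which for two parents is an error rate of about $22.3\%$.

Third, under noise and for unrestricted rules, short series are no substitute for longer ones. Just above length $\ln^2 n/(2D)$, every class of networks can be learned from a number of series logarithmic in its size. Just below it, choosing between two networks can require $\exp(n^{\Omega(1)})$ series.

## 2 Definitions and Terminology

**Definition 2.1.** A deterministic Boolean DBN, or *network*, is a map $F=(f_1,\dots,f_n):\{0,1\}^n\to\{0,1\}^n$. From a starting point $X_1$ it generates slices $X_{t+1}=F(X_t)$, with entries $X_{i,t}$. It is a *$k$-parent* network if each $f_i$ depends on at most $k$ variables.

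**Definition 2.2.** A *noisy time series* consists of readings $Y_1,Y_2,\dots$, obtained by flipping every $X_{i,t}$ independently with a known probability $\eta\in(0,\frac12)$. We write
$$D=D(\eta)=(1-2\eta)\ln\frac{1-\eta}{\eta},\qquad B=B(\eta)=2\sqrt{\eta(1-\eta)}.$$

**Definition 2.3.** Fix $\delta\in(0,\frac12)$. The *forecasting time* $\tau(F)$ is the least $r$ for which some randomized rule, given $F$ and $Y_1,\dots,Y_r$, outputs $X_{r+1}$ with probability at least $1-\delta$ from every starting point. Its maximum over all networks on $n$ variables is $\tau_n$, and its maximum over $k$-parent networks is $\tau_{n,k}$.

Throughout, $n$ grows while $\eta$, $\delta$ and $k\ge2$ are fixed. Entropies use natural logarithms, and $h$ is the binary entropy function. Distance between distributions means total variation distance.

By the minimax theorem, $\tau(F)\le r$ if and only if, for every distribution of $X_1$, the most probable value of $X_{r+1}$ given $Y_{\le r}$ is wrong with probability at most $\delta$. Put
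$$H_t=H(X_t\mid Y_{<t}).$$
That error probability is at most $H_{r+1}$, since a distribution with largest mass $p$ has entropy at least $\ln(1/p)\ge1-p$.

Let $\lambda(1)=\frac{1-\eta}{\eta}$ and $\lambda(0)=\frac{\eta}{1-\eta}$ be the likelihood ratios of a single reading. If the true bit is 0 then $\mathbf E\lambda=1$, and if it is 1 then $\mathbf E\ln\lambda=D$. *Pure noise* means readings of bits that are all 0. We use three standard facts.

**Fact 2.4** (Mrs. Gerber's lemma; Wyner & Ziv, 1973). *Let $Y$ be a reading of $X\in\{0,1\}^n$, with noise independent of $(X,V)$. If $H(X\mid V)=nh(p)$ with $p\le\frac12$, then $H(Y\mid V)\ge nh(\eta+(1-2\eta)p)$.*

**Fact 2.5** (leftover hash lemma; Impagliazzo et al., 1989). *Suppose the posterior probability $P(X\mid Y)$ of the true value exceeds $a$ with probability at most $b$. For any finite set $S$ there is a function $g$ into $S$ such that $(g(X),Y)$ is within distance $b+\frac12\sqrt{a|S|}$ of $(U,Y)$, where $U$ is uniform on $S$ and independent of $Y$.*

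This form follows from the usual one by setting aside the posterior masses larger than $a$.

**Fact 2.6.** *(a) If $W$ has density $\Lambda$ relative to another probability distribution, then $\Pr[\Lambda(W)<a]\le a$. (b) If $\xi_1,\xi_2,\dots$ are i.i.d., positive and take finitely many values, with $\mathbf E\ln\xi_1<0$, then there is $s>0$ such that $\Pr[\sup_j\xi_1\cdots\xi_j>A]\le A^{-s}$ for all $A\ge1$.*

Part (a) is immediate. For (b), choose $s$ with $\mathbf E\xi_1^s\le1$ and apply the maximal inequality for nonnegative supermartingales.

## 3 Results

### 3.1 Boolean DBN from noisy $r$-slice data

We begin with no restriction on the rules. Every reading consumes some of the observer's uncertainty, and a deterministic network cannot replace it. The network's best strategy is to keep moving what remains into sparser and sparser states.

**Theorem 3.1.** $\tau_n=(1+o(1))\dfrac{\ln^2 n}{2D}$.

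*Proof.* Fix a network and a starting distribution, and write $H_t=nh(p_t)$ with $p_t\le\frac12$. Let $g(p)=h(\eta+(1-2\eta)p)-h(\eta)$. Since $X_{t+1}$ is a function of $X_t$, Fact 2.4 gives
$$H_{t+1}\le H_t-I(X_t;Y_t\mid Y_{<t})\le H_t-ng(p_t).$$
We may assume these entropies are positive. Then $u_t=\ln(n/H_t)$ is positive and $u_{t+1}-u_t\ge g(p_t)/h(p_t)$. Hence
$$u_{t+1}^2-u_t^2\ \ge\ \varphi(p_t),\qquad \varphi(p)=\frac{2g(p)}{h(p)}\ln\frac1{h(p)}.\tag{1}$$
The function $\varphi$ is continuous and positive on $(0,\frac12]$. As $p\to0$ we have $g(p)\sim Dp$ and $h(p)\sim p\ln(1/p)$, so $\varphi(p)\to2D$. In particular $\inf\varphi>0$.

Thus $p_t\to0$ as $t\to\infty$, uniformly in $n$, the network and the starting distribution. Applying (1) again gives $u_t^2\ge(2D-o(1))t$, with the same uniformity. We have $H_t\le\delta$ as soon as $u_t\ge\ln(n/\delta)$, which proves the upper bound.

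For the lower bound, take the network of Lemma 3.2 below. Any forecast of its slice $R+1$ succeeds with probability at most $1/n+\exp(-n^c)$. □

**Lemma 3.2.** *For every $\gamma\in(0,1)$ there is $c>0$ such that the following holds for large $n$. There are $R\ge(1-\gamma)\ln^2n/(2D)$, disjoint sets $S_1,\dots,S_{R+1}\subseteq\{0,1\}^n$ of size at least $n$, and a network mapping $S_t$ into $S_{t+1}$ for $t\le R$. If $X_1$ is uniform on $S_1$, then for every $t\le R$ the pair $(X_{t+1},Y_{\le t})$ is within distance $\exp(-n^c)$ of a distribution in which $X_{t+1}$ is uniform on $S_{t+1}$ and independent of $Y_{\le t}$.*

*Proof.* Take a small constant $\alpha>0$. Let $S_t$ be the set of states with exactly $w_t$ ones, where
$$w_1=\lfloor n^{1-\alpha}\rfloor,\qquad v_t=\ln(n/w_t),\qquad w_{t+1}=w_t-\lceil(D+3\alpha)w_t/v_t\rceil .$$
Continue as long as $w_t\ge n^\alpha$, and let $R$ be the last such index. Uniformly for $t\le R$ we have $v_{t+1}^2-v_t^2=2(D+3\alpha)+o(1)$. Therefore
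$$R=\frac{1-2\alpha+o(1)}{2D+6\alpha}\ln^2n,$$
which is large enough when $\alpha$ is small. Since $\binom nw/\binom n{w-1}\ge n/(2w)$ for $w\le n/2$, for large $n$ we also have
$$\ln\frac{|S_t|}{|S_{t+1}|}\ge(w_t-w_{t+1})(v_t-\ln2)\ge(D+2\alpha)w_t.\tag{2}$$

Let $X$ be uniform on $S_t$, with reading $Y$. Put $\Lambda(x,y)=\prod_{i:x_i=1}\lambda(y_i)$, and let $\bar\Lambda(y)$ be its average over $x\in S_t$. Then $\bar\Lambda$ is the density of $Y$ relative to pure noise. Except with probability $e^{-\Omega(w_t)}$, Hoeffding's inequality gives $\Lambda(X,Y)\le e^{(D+\alpha/2)w_t}$ and Fact 2.6(a) gives $\bar\Lambda(Y)\ge e^{-\alpha w_t/2}$. In that case
$$P(X\mid Y)=\frac{\Lambda(X,Y)}{|S_t|\,\bar\Lambda(Y)}\le\frac{e^{(D+\alpha)w_t}}{|S_t|}.$$
By (2) and Fact 2.5, some $g_t:S_t\to S_{t+1}$ makes $g_t(X)$ uniform and independent of $Y$, up to distance $e^{-\Omega(w_t)}$.

Define $F=g_t$ on $S_t$, and arbitrarily elsewhere. By induction on $t$ the errors add, and their sum is at most $Re^{-\Omega(n^\alpha)}$. □

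### 3.2 Boolean DBN with $k$ parents

The network above compresses its state in one step. Gates with $k$ parents must do this gradually. A tree of OR gates discards information about the position of an active variable at rate $\ln k$ per step, while the observer collects it at rate $D$. The next two theorems show that this race decides whether the order $\ln^2 n$ can be reached.

**Theorem 3.3.** *If $D<\ln k$, then $\tau_{n,k}=\Theta(\ln^2n)$. The lower bound holds for networks of AND and OR gates.*

*Proof.* The upper bound is Theorem 3.1. For the lower bound, let $\ell$ be the largest integer for which $q=k^\ell$ satisfies $3q^3\le n$. A *register* is a list of $q$ variables. It *holds* $a$ at time $t$ if its $a$-th variable is 1 at time $t$ and all its other entries, at all times, are 0.

A *module* has two input registers and consists of $q$ complete $k$-ary trees of depth $\ell$. A bijection $\pi$ assigns the $q^2$ pairs $(a,b)$ to the $q^2$ leaves. Leaf $\pi(a,b)$ is the AND of variable $a$ of the first input and variable $b$ of the second. Every other node is the OR of the $k$ nodes below it. The roots form the output register. If the inputs hold $a$ and $b$ at time $t$, a single 1 travels up from leaf $\pi(a,b)$, and the output holds the index of that tree at time $t+\ell+1$.

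Arrange modules in a complete binary tree of height $J$, fed by $2^J\le q$ initial registers. These hold independent uniform values at time 1 and have the constant update rule 0 (an empty OR). All other variables start at 0. This uses at most $3q^3$ variables, and any remaining ones stay 0.

Each variable can be 1 only at one prescribed time. We keep its reading at that time and ignore the others, which are independent noise. With $\gamma$ as in Lemma 3.4 below, call a register with value $A$ *$\beta$-hidden* if
$$\Pr[P(A\mid V)>q^{\gamma-1}]\le\beta,$$
where $V$ comprises the readings of the register and of everything that feeds it.

The initial registers are 0-hidden for large $q$, since their posteriors are at most $\lambda(1)^2/q$. By Lemma 3.4 we can choose the bijections level by level so that the final register is $2^Jq^{-c}$-hidden. Take $J=\lfloor\frac c2\log_2q\rfloor$. Any guess of the final value then succeeds with probability at most $q^{-c/2}+q^{\gamma-1}=o(1)$. That value is part of slice $1+J(\ell+1)$, and $J\ell=\Omega(\ln^2n)$. □

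**Lemma 3.4.** *If $D<\ln k$, there are $\gamma,c\in(0,1)$ such that, for large $q$, a module with independent $\beta$-hidden inputs has a $(2\beta+q^{-c})$-hidden output for some choice of $\pi$.*

*Proof.* Choose $\gamma>0$ with $\kappa=k^{1-2\gamma}>e^D$, and choose $\pi$ uniformly at random. Let $U$ be the pair of input values, $V$ the readings belonging to both inputs, and $O$ the output value. For a pair $u$, let $\Lambda(u)$ be the product of $\lambda$ over the readings on the path from $\pi(u)$ to its root. Given $\pi$, the posterior probability of output $o$ is $Z_o/Z$, where
$$Z_o=\sum_{u:\ \pi(u)\text{ in tree }o}P(u\mid V)\Lambda(u),\qquad Z=\sum_oZ_o .$$
Let $\Lambda_j$ be the product of $\lambda$ over the top $j+1$ nodes of the true path. Except with probability $2\beta+q^{-\Omega(1)}$, all of the following hold:

1. $P(U\mid V)\le q^{2\gamma-2}$, because the inputs are hidden.
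2. $\Lambda_j\le q^{\gamma/4}\kappa^{j+1}$ for $0\le j\le\ell$, by Fact 2.6(b) with $\xi=\lambda/\kappa$.
3. $Z\ge q^{-\gamma/4}$, by Fact 2.6(a), because $Z$ is the density of the module's readings given $V$ and $\pi$, relative to pure noise.

Condition on $U$, $V$, $\pi(U)$ and the readings on the true path, and suppose the first two statements hold. For $u\ne U$, the path from $\pi(u)$ shares exactly its top $j+1$ nodes with the true path with probability at most $k^{\ell-j}/(q^2-1)$. The factors $\lambda$ off the true path are independent with mean 1. Since $\kappa^\ell=q^{1-2\gamma}$ and $\kappa<k$, the conditional expectation of $Z_O$ is at most
$$q^{2\gamma-2}\Lambda_\ell+\sum_{j<\ell}\frac{k^{\ell-j}\Lambda_j}{q^2-1}\ \le\ Cq^{\gamma/4-1}$$
for a constant $C$. By Markov's inequality, $Z_O\le q^{3\gamma/4-1}$ except with probability $Cq^{-\gamma/2}$. Together with the third statement, this gives $Z_O/Z\le q^{\gamma-1}$. The total failure probability is at most $2\beta+q^{-c}$ for a suitable $c$, and some fixed $\pi$ does at least as well as the average. □

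Above the threshold we must rule out every construction, with arbitrary gates and any number of children per variable.

**Theorem 3.5.** *If $D>\ln k$, then $\tau_{n,k}=O(\ln^2n/\ln\ln n)$.*

*Proof.* Apply Lemma 3.6 below to the distribution of $X_t$ given $Y_{<t}$, and average. This gives
$$H_{t+2\ell}\le C\frac{\ln\ell}{\ell}H_t+C.$$
After $O(\ln n/\ln\ell)$ blocks of $2\ell=\Theta(\ln n)$ slices, the entropy is at most $2C+1$. By (1), it then falls to $\delta$ within $O\big(\ln^2\frac n\delta-\ln^2\frac n{2C+1}\big)=O(\ln n)$ further slices. □

**Lemma 3.6.** *If $D>\ln k$, there are constants $K$ and $C$ such that, for large $n$ and $\ell=\lceil K\ln n\rceil$, every $k$-parent network and every starting distribution satisfy*
$$H(X_{2\ell}\mid Y_{\le2\ell})\le C\,\frac{\ln\ell}{\ell}\,H_1+C.$$

*Proof.* We form a rough draft of the series and find a slice where it has $O(H_1/\ell)$ errors. Naming those errors could cost $\ln n$ each. We show that the ones that matter leave trails in the readings and can be named for $O(\ln\ell)$ each.

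A *site* is a pair $(i,t)$ with $t\le2\ell$. Its parents are the sites of slice $t-1$ on which it depends. Write $X$ for the whole series and $Y$ for its readings.

*Step 1: splitting the readings.* Choose $\eta'\in(\eta,\frac12)$ with $D(\eta')>\ln k$, and define $\eta''\in(0,\frac12)$ by
$$\frac{1-\eta'}{\eta'}\cdot\frac{1-\eta''}{\eta''}=\frac{1-\eta}{\eta}.$$
Let $W(o\mid x)$ be the distribution of a pair $o$ of independent readings of a bit $x$, at rates $\eta'$ and $\eta''$. Given an actual reading $y$, draw $o$ with probability
$$\frac{(1-\eta)W(o\mid y)-\eta W(o\mid1-y)}{1-2\eta}.$$
These numbers are nonnegative by the choice of $\eta''$, they sum to 1, and the result has distribution $W(\cdot\mid x)$. (This simulation is familiar from differential privacy; see Kairouz et al., 2015.) Thus from $Y$ we can generate two noisy series $Y'$ and $Y''$, with rates $\eta'$ and $\eta''$, that are independent given $X$.

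*Step 2: the draft.* Draw a series $z$ from the posterior of $X$ given $Y''$. Let $T$ be the set of sites where $z$ and $X$ differ, and let $\mu$ be the distribution of $X$. For any series $x,z$ and any value $y$ of $Y''$, we have $P(y)\ge\sqrt{\mu(x)P(y\mid x)\,\mu(z)P(y\mid z)}$. Hence
$$P(x,z)=\sum_y\frac{\mu(x)P(y\mid x)\,\mu(z)P(y\mid z)}{P(y)}\le\sqrt{\mu(x)\mu(z)}\;B(\eta'')^{|T|}.$$
Both $X$ and $z$ have distribution $\mu$, whose entropy is $H_1$. Taking expected logarithms gives
$$2H_1\ge H(X,z)\ge H_1+\mathbf E|T|\,\ln\frac1{B(\eta'')}.$$
So $\mathbf E|T|=O(H_1)$. We can therefore fix a slice $t\le\ell$ in which the set $T_0$ of sites of $T$ satisfies $\mathbf E|T_0|=O(H_1/\ell)$. We call the sites of $T_0$ *sources*, and ignore all earlier slices.

*Step 3: good paths.* A *path* starts in slice $t$ and moves from parent to child. The *descendants* of a source are the sites reached from it by paths inside $T$, including the source itself.

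For a site $v$, put $L_v=\frac{1-\eta'}{\eta'}$ if $Y'_v\ne z_v$, and $L_v=\frac{\eta'}{1-\eta'}$ otherwise. Given $(X,z)$ these variables are independent, with $\mathbf EL_v=1$ off $T$ and $\mathbf E\ln L_v=D(\eta')$ on $T$.

Fix $\kappa$ with $k<\kappa<e^{D(\eta')}$. Call a path *good* if, for every $j$, the product of $L_v$ over its first $j$ sites is at least $\kappa^j/A$. By Fact 2.6(b) with $\xi=\kappa/L_v$, we can choose $A\ge1$ with $A=\ell^{O(1)}$ so that any given path inside $T$ is good with probability at least $1-\ell^{-4}$. By Markov's inequality, a given path of $j$ sites outside $T$ is good with probability at most $A\kappa^{-j}$.

Let $Q$ consist of the sources and all sites of slice $t$ that have a good path to $T$ or to slice $2\ell$. A member of $Q$ that is not a source starts a good path outside $T$, which either ends at a parent of a site of $T$ or reaches slice $2\ell$. Counting backward, there are at most $|T|k^j$ paths of the first kind with $j$ sites. There are at most $nk^j$ of the second kind, and for these $j=2\ell-t+1>\ell$. Choose $K$ so that $n(k/\kappa)^\ell\le1$. Then
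$$\mathbf E|Q|\le\mathbf E|T|\Big(1+A\sum_{j\ge1}(k/\kappa)^j\Big)+A=O(A(H_1+1)).\tag{3}$$

*Step 4: two hints.* Make each site of $T$ a *pin*, independently with probability $\ell^{-2}$. Call a source *lost* if it has no good path to a pin and also lacks a good path to one of its descendants.

Condition on $(X,z)$. A source with at most $\ell^3$ descendants is lost with probability at most $\ell^3\ell^{-4}$. A source with more descendants has a pin among them except with probability $e^{-\ell}$. In that case we fix a path inside $T$ to a pin without looking at $Y'$, and it is good except with probability $\ell^{-4}$. So every source is lost with probability $O(1/\ell)$.

The expected numbers of pins and of lost sources are therefore both $O(H_1/\ell^2)$. A random subset $S$ of an $m$-element set has entropy at most $mh(\mathbf E|S|/m)\le\mathbf E|S|\ln m+1$. Hence these two sets have total entropy at most
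$$O(H_1/\ell)+2.\tag{4}$$
Let $\mathcal G$ consist of $z$, $Y'$, the set of pins and the set of lost sources.

*Step 5: correcting the draft.* Consider an observer who knows $\mathcal G$ and *inspects* sites one at a time, each at most once. To inspect $v$ is to guess $X_v$ and then be told its value. The guess is $z_v$ unless stated otherwise. An uninspected site is *suspect* if it belongs to $T$ with probability at least $1/(k+1)$, conditional on $\mathcal G$ and the answers so far. The observer repeatedly uses the first of these rules that applies.

1. Inspect a site of slice $t$ that is lost, or that has a good path to a pin, to an inspected site of $T$, or to slice $2\ell$.
2. Inspect a suspect site $v$ in the earliest slice that has one. If that slice is later than $t$, form the guess by applying the update rule of $v$ to the true values of its inspected parents and the draft values of its other parents. If this guess is wrong, inspect those other parents.
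3. Stop.

We claim the following.

> (∗) Suppose rule 1 does not apply and slices $t,\dots,s$ contain no suspect site. Then every uninspected site $w\in T$ in these slices is the end of a good path from an uninspected source.

Suppose $w$ is later than slice $t$. Together with its uninspected parents it makes up at most $k+1$ sites, none of them suspect. With positive conditional probability, none of them is in $T$. So the update rule of $w$, applied to the true values of its inspected parents and the draft values of the others, returns $z_w$. Since in fact $X_w\ne z_w$, some uninspected parent is in $T$.

Repeating this argument shows that $w$ is a descendant of an uninspected source $u$. Since rule 1 does not apply, $u$ is not lost and has no good path to a pin. It therefore has a good path to every descendant, which proves (∗).

When the observer stops, every site of $T$ in slice $2\ell$ has been inspected, since otherwise (∗) would make rule 1 apply. Thus $X_{2\ell}$ is determined by $\mathcal G$ and the *record*, the binary string that says which guesses were wrong.

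*Step 6: the entropy of the record.* Suppose rule 2 guesses wrongly at a suspect site $v$ later than slice $t$. Then $v$ has an uninspected parent $w\in T$, and by (∗) an uninspected source $u$ has a good path to $w$. The observer now inspects $w$, and hence inspects $u$ before using rule 2 again. So this happens at most $|T_0|$ times, and each time it accounts for at most $k+1$ wrong guesses. All other wrong guesses occur at sources. The number $N$ of wrong guesses therefore satisfies
$$\mathbf EN\le(k+2)\,\mathbf E|T_0|=O(H_1/\ell).$$

Rule 1 inspects only sites of $Q$. Each use of rule 2 finds a new site of $T$ with conditional probability at least $1/(k+1)$, so the expected number of uses is at most $(k+1)\mathbf E|T|$. By (3), the length $M$ of the record satisfies $\mathbf EM=O(A(H_1+1))$.

Given $\mathcal G$, no possible record is a proper prefix of another. So for $p=1/(A\ell)$, the numbers $p^N(1-p)^{M-N}$ sum to at most 1 over the possible records. Gibbs' inequality gives
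$$H(\text{record}\mid\mathcal G)\le\mathbf EN\ln\frac1p+2p\,\mathbf EM=O\Big(\frac{H_1\ln\ell+1}{\ell}\Big).\tag{5}$$
Finally, $(z,Y')$ was generated from $Y$, so $H(X_{2\ell}\mid Y)\le H(X_{2\ell}\mid z,Y')$. The right side is at most the sum of (4) and (5). □

For still smaller noise, a recursion of the kind used for polar codes (Arıkan, 2009) gives the exact order.

**Theorem 3.7.** *If $kB<1$, then $\tau_{n,k}=\Theta(\ln n)$.*

*Proof.* Let $\sigma_t$ be the maximum over $i$ of the expected standard deviation of $X_{i,t}$ given $Y_{<t}$. If a bit is 1 with probability $p$, its expected standard deviation after its own reading is
$$\sum_y\sqrt{pP(y\mid1)(1-p)P(y\mid0)}=B\sqrt{p(1-p)}.$$
By concavity, further readings cannot increase this.

The variance of a bit is half the probability that two independent copies differ. So the variance of a Boolean function is at most the sum of the variances of its arguments, and the same holds for standard deviations. Hence $\sigma_{t+1}\le kB\sigma_t$. Since $\min(p,1-p)\le\sqrt{p(1-p)}$, guessing each bit of $X_{r+1}$ separately fails with probability at most $n(kB)^r$.

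For the lower bound, take the identity network with a uniform start. Any forecast succeeds with probability at most $(1-\eta^r)^n$. □

### 3.3 Unknown Boolean DBN from many noisy series

So far the network has been known. We now return to learning it, with no limit on running time.

**Definition 3.8.** An algorithm *learns* a class $\mathcal F$ of networks from $m$ noisy $r$-slice series if the following holds for every target $F\in\mathcal F$ and every starting distribution. Given $m$ independent series, with probability at least $1-\delta$ it outputs a network $G$ such that $\Pr[G(X_{r-1})\ne X_r]\le\epsilon$ on a fresh series.

For $r=2$ this is the accuracy requirement of Page and Ong (2004). Without noise, $O(1+\ln|\mathcal F|)$ series suffice at every length, by choosing any consistent network.

**Theorem 3.9.** *Fix $\epsilon,\delta\in(0,\frac12)$ and $\gamma\in(0,1)$, and let $n$ be large.*

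*(a) If $r\ge(1+\gamma)\ln^2n/(2D)$, every class $\mathcal F$ can be learned from $O(1+\ln|\mathcal F|)$ noisy $r$-slice series.*

*(b) If $2\le r\le(1-\gamma)\ln^2n/(2D)$, some class of two networks requires $\exp(n^{\Omega(1)})$ such series.*

*Proof.* (a) We use a tournament, as in hypothesis selection (Devroye & Lugosi, 2001). Let $\alpha\le\epsilon/8$ be a small constant. By Theorem 3.1, each $G\in\mathcal F$ has a rule that computes a forecast $\hat x$ of $X_{r-1}$ from $Y_{\le r-2}$ and fails with probability at most $\alpha$ when $G$ is the target. Call $(\hat x,G(\hat x))$ the *prediction* of $G$. Let $e(G)$ be the probability that it differs from $(X_{r-1},X_r)$ under the actual target $F$. Then $e(F)\le\alpha$, and it suffices to find $G$ with $e(G)\le\epsilon$.

On each series where the predictions of $G$ and $G'$ differ, take the first coordinate where they do, and give a vote to the one that matches the reading there. Say that $G$ *beats* $G'$ if it gets more votes. Let $d(G,G')$ be the fraction of series that vote. Output a network minimizing
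$$\rho(G)=\max\{d(G,G'):G\text{ does not beat }G'\}.$$

Let $\xi\in\{1,0,-1\}$ be the vote of one series for $F$ against $G$, and put $b=\sqrt{\lambda(1)}$. The noise in the last two slices is independent of the predictions and of the true series. So, given that $F$ predicts correctly and $G$ does not, $b^{-\xi}$ has mean $B$. If $e(G)\ge\epsilon/8$ and $\alpha$ is small enough, then
$$\mathbf Eb^{-\xi}\le1-(\epsilon/8-\alpha)(1-B)+\alpha b\le1-\epsilon(1-B)/16 .$$
Hence $F$ beats such a $G$ except with probability $e^{-\Omega(m)}$. By Hoeffding's inequality, again except with probability $e^{-\Omega(m)}$, we have $d(F,G)<\epsilon/2$ if $e(G)<\epsilon/8$, and $d(F,G)>\epsilon/2$ if $e(G)>\epsilon$.

For a suitable $m=O(1+\ln|\mathcal F|)$, these statements hold for all $G$ with probability at least $1-\delta$. Then $\rho(F)<\epsilon/2$, while $\rho(G)>\epsilon/2$ whenever $e(G)>\epsilon$.

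(b) Take the network $F$ and starting distribution of Lemma 3.2. Let $F'$ agree with $F$, except that on $S_{r-1}$ it applies $F$ and then a permutation of $S_r$ with no fixed point. The two networks generate the same $X_{r-1}$ and always disagree on it, so no output is accurate for both. The permutation preserves the uniform distribution on $S_r$. By Lemma 3.2, the two distributions of a noisy $r$-slice series are therefore within distance $2\exp(-n^c)$. Learning requires $2m\exp(-n^c)\ge1-2\delta$. □

## 4 Lessons and Limitations

A counter can hide a rule for exponentially many slices, but no deterministic network can hide its state for more than about $\ln^2n/(2D)$. This gives moderately long series a use that does not appear in a noise-free model: the early slices remove the noise from the later ones. At that length, learning an arbitrary class meets the usual $O(\ln|\mathcal F|)$ bound on the number of series.

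For two parents, the worst-case forecasting time is $\Theta(\ln n)$ when $\eta<0.066$, is $o(\ln^2n)$ when $\eta<0.222$, and is $\Theta(\ln^2n)$ when $\eta>0.223$. For three parents the threshold $D=\ln k$ lies near $\eta=0.163$. We have not settled the case $D=\ln k$. Nor have we found the exact order when $D>\ln k$ and $kB\ge1$. It lies between $\ln n$ and $\ln^2n/\ln\ln n$, and we conjecture that it is $\ln n$.

These are asymptotic worst-case results, and real pathways may reveal themselves much sooner than our constructions do. The hard classes in Theorem 3.9(b) use complicated rules. In contrast, $k$DNF rules remain learnable under noise of known rate (Decatur & Gennaro, 1995), so 2-slice experiments are still adequate for learning them. For $k$-parent networks, Theorem 3.3 concerns the different task of following an individual sample.

Finally, our upper bounds count measurements and do not supply efficient algorithms. We also assumed that every variable is measured, that errors are independent with a known rate, and that the dynamics are deterministic. A stochastic DBN can renew its uncertainty at every step, so exact forecasting is generally impossible. The corresponding question there is how many slices are needed to come close to the best achievable forecast.
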